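\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof -}\ }{\hfill$\Box$\par\medskip}
\newcommand{\diag}{\operatorname{diag}}

\title{Norm-bounded MPC under partial state availability:\\
two counterexamples and a short proof for an amended scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The OUT-MPC algorithm of Franz\`e, Mattei, Ollio and Scordamaglia
(arXiv:1807.07819) is examined. Its main theorem, which asserts recursive
feasibility, constraint satisfaction and quadratic stability, is shown to be false
for every control horizon. The algorithm is then amended by adding one input rate
inequality and by keeping the previous plan as a candidate with a discounted cost.
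For the amended scheme the three conclusions have a short proof, with a Lyapunov
function that is quadratic in the plant state and one controller variable. The
proof assumes memoryless norm-bounded uncertainty, positive definite weights, a
valid initial bound on the unmeasured state, and initial feasibility of the
amended problem.
\end{abstract}

\section{Introduction}

Guarantees in Model Predictive Control (MPC) usually rest on one observation: the
plan computed at time $t$, shifted by one step, is still feasible at time $t+1$.
This is delicate under output feedback, because the set in which the controller
locates the state changes between the two instants. Feasibility in that setting is
studied in \cite{CZ}. More recently, a backup setup is used in the adaptive tube
scheme of \cite{DB}, whereas \cite{SBM} gives small-gain conditions for schemes
based on moving horizon estimation.

For norm-bounded uncertainty, a design by Linear Matrix Inequalities (LMIs) is
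given in \cite{KBM}, and $N$ free control moves are added to it in \cite{CFF}.
Franz\`e, Mattei, Ollio and Scordamaglia \cite{FMOS} extend this construction to
partial state measurements and input rate limits. Their Theorem~1 asserts that the
resulting OUT-MPC algorithm, once feasible, stays feasible, respects the
constraints and quadratically stabilizes the plant. All references below are to
the arXiv text.

The aim of this paper is a simpler proof of those properties. {\em The theorem
cannot be proved as stated, because it is false}, and there are two independent
reasons. First, nothing limits the input jump between the last free move and the
terminal feedback. The algorithm can therefore be feasible at a state from which
no controller meets the constraints (Proposition~\ref{p:rate}). Second, the
unmeasured state is reset to a fixed ellipsoid at each instant, so successive
predictions are not nested (Proposition~\ref{p:reset}).

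We make one amendment for each defect, and Theorem~\ref{t:main} proves the three
conclusions for the amended algorithm, under the assumptions listed in the
abstract. The argument in \cite{FMOS} compares each family of LMIs at consecutive
instants and needs five sets of ordering conditions on the multipliers. Here each
plan is certified once, for all future times, so neither the comparison nor the
ordering is needed.

The tools used in the repair are known. Keeping the shifted plan unless a cheaper
one is found comes from suboptimal MPC \cite{SMR}; see also \cite{SZMJ}. Falling
back on an earlier certificate, and finally on a terminal law, is the logic of
predictive safety filters \cite{WZ}, applied to output feedback in \cite{BZS}.
Imposing a geometric decrease is the idea of contractive MPC \cite{OM}. Deducing
convergence from vanishing perturbations of a stabilizing feedback follows
\cite{CRZ}. The contribution lies in the counterexamples and in fitting these
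tools to the scheme of \cite{FMOS}.

\section*{Notation and preliminary results}

We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2=x^TPx$. Inequalities between
symmetric matrices are in the semidefinite order. The plant is
\begin{equation}\label{plant}
x(t+1)=\Phi x(t)+Gu(t)+B_pp(t),\qquad q(t)=C_qx(t)+D_qu(t),\qquad
\|p(t)\|\le\|q(t)\|.
\end{equation}
The last condition holds exactly when $p(t)=\Delta(t)q(t)$ for a matrix
$\Delta(t)$ of norm at most one. This memoryless class is the one encoded by the
prediction LMIs of \cite{FMOS}. Convolution operators $\Delta$, also mentioned
there, are not treated here. The weights satisfy $R_x>0$ and $R_u>0$, as in the
stability argument of \cite{FMOS}.

\section{Problem Formulation}

Split the state as $x=(y,z)$, where only $y=Cx$ is measured. For a given $S\ge0$,
assume
\[
x(0)\in D(S)\triangleq\{(y,z):\|z\|_S\le1\}.
\]
The input $u(-1)$ is part of the initial data, since the on-line problem uses the
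previous input. The constraints are
\begin{equation}\label{con}
\|u(t)\|\le\bar u,\qquad \|u(t)-u(t-1)\|\le\delta,\qquad \|y(t)\|\le\bar x,
\qquad t\ge0.
\end{equation}
The statement under examination concerns the algorithm recalled in
Sections~\ref{s:off} and~\ref{s:lmi}.

\medskip\noindent{\bf Claim (\cite[Theorem 1]{FMOS})}\ {\it Solvability of OUT-MPC
at time $t$ implies its solvability at time $t+1$, the constraints (\ref{con}),
and quadratic stability of the closed loop.}\hfill$\Box$

\section{Off-line design}\label{s:off}

We recall the design of \cite{FMOS} in terms of quadratic forms; the Appendix
matches these with the original LMIs. Put $\Phi_K=\Phi+GKC$ and $C_K=C_q+D_qKC$.
The first step minimizes $\rho$ over $K$, $P=\diag(P_1,P_2)>0$ and
$\rho,\lambda,\tau>0$, subject to
\begin{gather}
\|\Phi_Kx+B_pp\|_P^2-\|x\|_P^2+\|x\|_{R_x}^2+\|Ky\|_{R_u}^2
+\lambda(\|C_Kx\|^2-\|p\|^2)\le0\quad\forall x,p,\label{lyap}\\
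\|y(0)\|_{P_1}^2+\tau\le\rho,\qquad P_2\le\tau S,\label{init}\\
\rho KP_1^{-1}K^T\le\bar u^2I,\qquad \rho P_1^{-1}\le\bar x^2I.\label{amp}
\end{gather}
Call the result $(K,\bar P,\bar\rho)$. For $\sigma I>(KCB_p)^TKCB_p$, define the
symmetric matrix $T$ by
\begin{equation}\label{T}
\delta^2x^TTx=\max_p\left\{\|KC(\Phi_Kx+B_pp-x)\|^2
+\sigma(\|C_Kx\|^2-\|p\|^2)\right\},
\end{equation}
and choose $\sigma$ to minimize the largest eigenvalue of $T$. The second step
keeps $K$ and minimizes $\rho$ subject to (\ref{lyap}), (\ref{init}) and
\begin{equation}\label{second}
(\rho/\bar\rho)\bar P\le P,\qquad \rho T\le P.
\end{equation}
It yields the terminal set $\zeta=\{x:\|x\|_P^2\le\rho\}$, which contains $x(0)$
by (\ref{init}).

\medskip\noindent{\bf Remark 1 -} Inequality (34) of \cite{FMOS} is printed with
$T^{-1}$ in place of $T$. Its purpose is to ensure $x^TTx\le1$ on $\zeta$, so we
read it as in (\ref{second}). Our first counterexample has $T=I$ and applies to
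both readings.\hfill$\Box$

\begin{lemma}\label{l:off}
(i) If $x\in\zeta$, $\|p\|\le\|C_Kx\|$ and $x^+=\Phi_Kx+B_pp$, then
\[
x^+\in\zeta,\qquad\|Ky\|\le\bar u,\qquad\|y\|\le\bar x,\qquad
\|KC(x^+-x)\|\le\delta.
\]
(ii) There are $r\in(0,1)$ and $g>0$ such that, whenever
$\|p\|\le\|C_Kx+D_qw\|$,
\[
\|\Phi_Kx+Gw+B_pp\|_P^2\le r\|x\|_P^2+g\|w\|_{R_u}^2.
\]
\end{lemma}
\begin{pf}
Since $R_x>0$, (\ref{lyap}) gives a constant $r\in(0,1)$ such that
$\|\Phi_Kx+B_pp\|_P\le r\|x\|_P$ whenever $\|p\|\le\|C_Kx\|$. In particular
$x^+\in\zeta$ in (i). By (\ref{second}), each $x\in\zeta$ satisfies
$\|x\|_{\bar P}^2\le\bar\rho$ and $x^TTx\le1$. The first inequality gives the two
amplitude bounds, by (\ref{amp}) for $(\bar P,\bar\rho)$. The second gives the
rate bound, by (\ref{T}).

In (ii), the vector on the left equals
$(\Phi_K+B_p\Delta C_K)x+(G+B_p\Delta D_q)w$ for some $\|\Delta\|\le1$. Its
$P$-norm is at most $r\|x\|_P+M\|w\|_{R_u}$, with $M>0$ independent of $\Delta$.
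Convexity of the square gives the result with $g=M^2/(1-r)$.
\end{pf}

\section{LMI based on-line strategy}

A {\em plan} is a sequence $c=(c_0,\dots,c_{N-1})$, extended by $c_k=0$ for
$k\ge N$. Given the measurement $y$ and the previous input $u_{-1}$, its
predictions $x_k=(y_k,z_k)$ start at $x_0=(y,z)$ and obey
\begin{equation}\label{pred}
u_k=Ky_k+c_k,\qquad x_{k+1}=\Phi_Kx_k+Gc_k+B_pp_k,\qquad q_k=C_Kx_k+D_qc_k.
\end{equation}
A prediction is {\em admissible} if $\|z\|_S\le1$ and $\|p_k\|\le\|q_k\|$ for all
$k$.

\subsection{Cost and constraint LMIs}\label{s:lmi}

Each on-line LMI of \cite{FMOS} encodes a requirement $f\le b$, where $f$ depends
on the uncertainty through $z,p_0,\dots,p_{m-1}$:
\[
\begin{array}{lllcc}
\text{LMI}&\text{range}&f&b&m\\\hline
\Sigma_k\ \text{(cost)}&0\le k\le N-2&\|x_{k+1}\|_{R_x}^2+\|c_k\|_{R_u}^2&J_k&k+1\\
\Sigma_{N-1}\ \text{(cost)}&&\|x_N\|_P^2+\|c_{N-1}\|_{R_u}^2&J_{N-1}&N\\\hline
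\Gamma_k&0\le k\le N-1&\|u_k\|^2&\bar u^2&k\\
\Psi_k&0\le k\le N-1&\|u_k-u_{k-1}\|^2&\delta^2&k\\
\chi_k&1\le k\le N&\|y_k\|^2&\bar x^2&k\\
\Xi_k&1\le k\le N&\|z_k\|_S^2&1&k\\
\Sigma_N&&\|x_N\|_P^2&\rho&N
\end{array}
\]
The rows $\Gamma_0$ and $\Psi_0$ involve no uncertainty and are imposed directly.
Every other row is handled by the S-procedure \cite{BEFB}, with its own
multipliers $\tau_0,\dots,\tau_{m-1},\nu\ge0$. Its LMI is the Schur form of
\begin{equation}\label{lmi}
\hat f(y,c)+\nu\le b,\qquad
\hat f(y,c)\triangleq\max_{z,p}\Big\{f+\sum_{i<m}\tau_i(\|q_i\|^2-\|p_i\|^2)
-\nu\|z\|_S^2\Big\},
\end{equation}
where the maximum is unconstrained. Call the multipliers {\em valid} if the
expression in braces is negative definite in $(z,p)$ at $(y,c)=0$ and, in the
constraint rows, $\nu<b$. In \cite{FMOS} they are chosen off-line, among the valid
ones, to minimize the largest eigenvalue of the quadratic form $\hat f$. They are
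also subject to ordering conditions. These are non-strict inequalities between
multipliers of consecutive rows of one family, so they hold if each family uses a
single value.

A plan is {\em feasible} if it satisfies the LMIs of the constraint rows. OUT-MPC
minimizes $\sum_kJ_k$ and applies $u(t)=Ky(t)+c_0$. Eliminating the $J_k$ and
dropping constants, this amounts to minimizing over feasible plans the sum
$V(y,c)$ of the forms $\hat f$ of the $N$ cost rows. Taking $z=0$, $p=0$ in
(\ref{lmi}) shows that
\begin{equation}\label{coer}
V(y,c)\ge\sum_k\|c_k\|_{R_u}^2.
\end{equation}
Hence $V(y,\cdot)$ attains its minimum on any nonempty closed set of plans.

\begin{lemma}\label{l:sound}
If a plan satisfies the LMI of a row, then $f\le b$ along all its admissible
predictions.
\end{lemma}
\begin{pf}
Along an admissible prediction the expression in braces is at least $f-\nu$. Thus
$f\le\hat f+\nu\le b$.
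\end{pf}

Applying Lemma~\ref{l:sound} inductively to $\Gamma_0,\Psi_0,\chi_1,\Xi_1$ gives
the part of the Claim that holds without amendment: if OUT-MPC is feasible at
times $0,\dots,t$, then (\ref{con}) holds at those times,
$\|y(t+1)\|\le\bar x$, and $x(t+1)\in D(S)$.

\subsection{Input rate constraints: a first counterexample}\label{s:ex1}

For the shifted plan, the row $\Psi_{N-1}$ at time $t+1$ concerns the difference
$u_N-u_{N-1}$ predicted at time $t$. No row bounds this difference. To exploit
the gap, fix $N\ge1$, put $h=1/(20N)$, and take scalars $y,z,u,p$ with
\begin{gather*}
y(t+1)=(1+h)y(t)+u(t),\qquad z(t+1)=p(t)/10,\qquad q(t)=z(t),\\
S=5,\qquad\bar u=\bar x=1,\qquad\delta=2h^2,\qquad
R_x=\diag(h^2,\tfrac{99}{100}),\qquad R_u=\tfrac{1-h}{2h}.
\end{gather*}
Let $y(0)=\sqrt{4/5}$, $z(0)=0$ and $u(-1)=0$. The Appendix checks that the
off-line problems are solved optimally by $K=-2h$, $P=T=I$, $\rho=1$, with all
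multipliers of each constraint row equal to $b/10$. It also shows that $\hat f$ is
the value of $f$ at $z=0$, $p=0$. Each constraint LMI (\ref{lmi}) therefore says
that this nominal value is at most $0.9\,b$.

\begin{proposition}\label{p:rate}
For these data OUT-MPC is feasible at time $0$, but no input sequence satisfies
(\ref{con}). OUT-MPC becomes infeasible before time $8N$. Hence the Claim is false
for every $N\ge1$.
\end{proposition}
\begin{pf}
The plan $c_k=2h(1+h)^ky(0)$, $k<N$, gives $u_0=\dots=u_{N-1}=0$. The nominal
$z_k$ vanish, and for $k\le N$
\[
y_k^2\le0.8\,(1+h)^{2N}\le0.8\,e^{0.1}<0.9.
\]
So this plan is feasible.

Now let the inputs at times $0,\dots,8N-1$ obey the rate limit, so that
$u(t)\ge-2h^2(t+1)$. If $t<8N$ and $y(t)\ge y(0)$, then
\[
y(t+1)-y(t)\ge hy(0)-2h^2(t+1)\ge h\,(y(0)-0.8)>0.
\]
By induction this holds for every $t<8N$. Summing the first inequality, with
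$8Nh=0.4$ and $y(0)>0.89$, gives
\[
y(8N)\ge1.4\,y(0)-0.16-0.4h>1.06>\bar x.
\]
On the other hand, feasibility of OUT-MPC at times $0,\dots,8N-1$ would imply both
the rate limit and $|y(8N)|\le\bar x$.
\end{pf}

Thus the hypothesis of the Claim must be strengthened, whatever the controller
does afterwards.

\subsection{Non measurable state constraints: a second counterexample}\label{s:ex2}

The proof in \cite{FMOS} also uses that the states predicted at time $t+1$ are
among those predicted at time $t$. This can fail, since the new measurement is
paired with every $z$ in the ellipsoid. Fix $N\ge1$, write $z=(\xi,\eta)$, and take
\begin{gather*}
y(t+1)=\xi(t),\qquad\xi(t+1)=\tfrac34y(t),\qquad\eta(t+1)=\tfrac34\xi(t),\\
S=I,\qquad\bar u=\bar x=\delta=2,\qquad
R_x=\diag(\tfrac5{16},\tfrac7{16},1),\qquad R_u=1.
\end{gather*}
The matrices $G,B_p,C_q,D_q$ are zero, which isolates the effect of the reset. Let
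$x(0)=(0,1,0)$ and $u(-1)=0$. The Appendix checks that the off-line problems, read
as in Remark~1, have optimal solutions.

\begin{proposition}\label{p:reset}
For these data and any off-line solution, OUT-MPC is feasible at time $0$ and
infeasible at time $1$, although $x(t)\in D(S)$ for all $t$ and $u\equiv0$
satisfies (\ref{con}).
\end{proposition}
\begin{pf}
At time $0$ the plan $c=0$ is feasible, because $\hat f(0,0)=0$ and $\nu<b$. The
trajectory is
\begin{equation}\label{traj}
x(1)=(1,0,\tfrac34),\qquad x(2)=(0,\tfrac34,0),\qquad
x(t+2)=\tfrac34x(t)\quad(t\ge1),
\end{equation}
so it stays in $D(S)$ and has $|y(t)|\le1$. At time $1$ the initial state
$(1,1,0)$ is admissible for the predictions. Its successor has
$\|z_1\|^2=9/8>1$ for every plan. By Lemma~\ref{l:sound}, no plan satisfies
$\Xi_1$.
\end{pf}

The same argument applies after adding any further constraint rows of the form
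(\ref{lmi}) with valid multipliers. Extra rows alone cannot repair the algorithm.

\subsection{Terminal rate constraint}

The first amendment is the missing row
\[
\Psi_N:\qquad f=\|u_N-u_{N-1}\|^2,\qquad b=\delta^2,\qquad m=N,
\]
where $u_N=Ky_N$, imposed through (\ref{lmi}). A feasible plan that also satisfies
this LMI is called {\em certified}.

\begin{lemma}\label{l:safe}
Every admissible prediction of a certified plan satisfies
\[
\|u_k\|\le\bar u,\qquad\|u_k-u_{k-1}\|\le\delta,\qquad\|y_{k+1}\|\le\bar x
\qquad\text{for all }k\ge0,
\]
and $x_k\in D(S)$ for $k\le N$.
\end{lemma}
\begin{pf}
Lemma~\ref{l:sound} gives the three bounds for $k<N$, the rate bound for $k=N$,
the statement on $D(S)$, and $x_N\in\zeta$. From step $N$ onward $u_k=Ky_k$, so
Lemma~\ref{l:off}(i) gives all remaining bounds by induction.
\end{pf}

\subsection{Amended algorithm}

By Lemma~\ref{l:safe}, a certified plan remains safe even if its shift fails the
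LMIs at a later time. The second amendment therefore keeps the shift as a
candidate. The controller stores a plan $c(t)$ and a scalar cost $v(t)\ge0$.

\medskip\hrule\smallskip
\noindent{\bf Amended OUT-MPC}
\smallskip\hrule\smallskip
\noindent\textsc{Off-line phase:}
\begin{itemize}
\item[A1:] {\bf Compute} $K,P,\rho$ as in Section~\ref{s:off}.
\item[A2:] {\bf Choose} any valid multipliers, including those of $\Psi_N$, and
any $\mu\in(0,1)$.
\end{itemize}
\textsc{On-line phase}, at time $t\ge0$:
\begin{itemize}
\item[B1:] {\bf Select} a pair $(c(t),v(t))$ with least second entry among
\begin{itemize}
\item[(a)] the {\em fresh} pairs $(c,V(y(t),c))$ with $c$ certified at
$(y(t),u(t-1))$, provided that $t=0$ or a fresh pair was selected at one of the
previous $N$ instants;
\item[(b)] the {\em shifted} pair
$\big((c_1(t-1),\dots,c_{N-1}(t-1),0),\ \mu v(t-1)\big)$, provided that $t\ge1$.
\end{itemize}
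\item[B2:] {\bf Apply} $u(t)=Ky(t)+c_0(t)$.
\end{itemize}
\hrule\medskip

Step B1 consists of the semidefinite program of \cite{FMOS} with one more LMI,
followed by a comparison of two numbers.

\begin{theorem}\label{t:main}
Consider the plant (\ref{plant}) with $R_x,R_u>0$ and $x(0)\in D(S)$. Suppose that
Steps A1--A2 have a solution and that a certified plan exists at time $0$. Then,
for every uncertainty sequence allowed by (\ref{plant}), the amended algorithm has
a solution at every time and satisfies (\ref{con}). Moreover, there are
$\gamma>0$ and $\theta\in(0,1)$, depending only on the off-line data, such that
\[
W(t)\triangleq\|x(t)\|_P^2+\gamma v(t)\qquad\text{satisfies}\qquad
W(t+1)\le\theta W(t).
\]
Thus the closed loop is quadratically stable in the variables $(x,\sqrt v)$, and
$x(t)\to0$ exponentially.
\end{theorem}
\begin{pf}
{\em Solvability.} A candidate exists at time $0$ by hypothesis, and at later
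times by (b). The minimum is attained by (\ref{coer}). Also, (b) gives
$v(t+1)\le\mu v(t)$.

{\em Constraints.} Given $t$, let $s\le t$ be the last time at which a fresh pair
was selected. We show by induction on $t$ that $x(s)\in D(S)$; for $t=0$ this is
assumed. The plant follows the plan $c(s)$ at times $s,\dots,t$. If
$x(s)\in D(S)$, its motion from $s$ to $t+1$ is therefore the beginning of an
admissible prediction of $c(s)$. Lemma~\ref{l:safe} gives the required bounds on
$u(t)$, $u(t)-u(t-1)$ and $y(t+1)$. It also gives $x(t+1)\in D(S)$ if
$t+1-s\le N$, which is the only case in which a fresh pair can be selected at time
$t+1$. This closes the induction. Finally, $\|y(0)\|\le\bar x$ because
$x(0)\in\zeta$.

{\em Stability.} With the same $s$ we have $c_0(t)=c_{t-s}(s)$ and
$v(t)=\mu^{t-s}v(s)$. If $t-s\ge N$, then $c_0(t)=0$. Otherwise (\ref{coer}) gives
$\|c_0(t)\|_{R_u}^2\le v(s)$. In both cases
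$\|c_0(t)\|_{R_u}^2\le\mu^{-N}v(t)$. Choose $\theta$ with
$\max(r,\mu)<\theta<1$, and put $\gamma=g\mu^{-N}/(\theta-\mu)$. By
Lemma~\ref{l:off}(ii),
\[
W(t+1)\le r\|x(t)\|_P^2+(g\mu^{-N}+\gamma\mu)\,v(t)
=r\|x(t)\|_P^2+\theta\gamma v(t)\le\theta W(t).
\]
\end{pf}

\noindent{\bf Remark 2 -} Solvability of Step B1 holds by construction; the
content of the theorem is that this costs neither safety nor stability. The LMIs
themselves need not stay feasible, since the example of Section~\ref{s:ex2} meets
all hypotheses of Theorem~\ref{t:main}. We make no performance comparison between
the two algorithms, and we do not decide whether the original one converges along
runs on which it remains feasible.\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{CZ} L.~Chisci and G.~Zappa, ``Feasibility in predictive control of
constrained linear systems: the output feedback case,'' {\em Int. J. Robust
Nonlinear Control}, vol.~12, pp.~465--487, 2002.
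\bibitem{DB} A.~Dey and S.~Bhasin, ``Output feedback MPC with adaptive tubes,''
arXiv:2605.23661, 2026.
\bibitem{SBM} J.~D. Schiller, P.~Buscherm\"ohle and M.~A. M\"uller, ``A unified
framework for the theoretical analysis of output-feedback MPC,''
arXiv:2612.19720, 2026.
\bibitem{KBM} M.~V. Kothare, V.~Balakrishnan and M.~Morari, ``Robust constrained
model predictive control using linear matrix inequalities,'' {\em Automatica},
vol.~32, pp.~1361--1379, 1996.
\bibitem{CFF} A.~Casavola, D.~Famularo and G.~Franz\`e, ``Robust constrained
predictive control of uncertain norm-bounded linear systems,'' {\em Automatica},
vol.~40, pp.~1865--1876, 2004.
\bibitem{FMOS} G.~Franz\`e, M.~Mattei, L.~Ollio and V.~Scordamaglia, ``A
norm-bounded based MPC strategy for uncertain systems under partial state
availability,'' arXiv:1807.07819, 2018.
\bibitem{SMR} P.~O.~M. Scokaert, D.~Q. Mayne and J.~B. Rawlings, ``Suboptimal
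model predictive control (feasibility implies stability),'' {\em IEEE Trans.
Automat. Control}, vol.~44, pp.~648--654, 1999.
\bibitem{SZMJ} G.~Schildbach, M.~N. Zeilinger, M.~Morari and C.~N. Jones, ``A
method for input-to-state stabilization of low-complexity model predictive
controllers for linear systems,'' EPFL Infoscience, record 169724.
\bibitem{WZ} K.~P. Wabersich and M.~N. Zeilinger, ``Linear model predictive safety
certification for learning-based control,'' {\em IEEE Conf. on Decision and
Control}, 2018.
\bibitem{BZS} L.~Brunke, S.~Zhou and A.~P. Schoellig, ``Robust predictive
output-feedback safety filter for uncertain nonlinear control systems,''
arXiv:2212.08900, 2022.
\bibitem{OM} S.~L. de Oliveira Kothare and M.~Morari, ``Contractive model
predictive control for constrained nonlinear systems,'' {\em IEEE Trans. Automat.
Control}, vol.~45, pp.~1053--1071, 2000.
\bibitem{CRZ} L.~Chisci, J.~A. Rossiter and G.~Zappa, ``Systems with persistent
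disturbances: predictive control with restricted constraints,'' {\em Automatica},
vol.~37, pp.~1019--1028, 2001.
\bibitem{BEFB} S.~Boyd, L.~El Ghaoui, E.~Feron and V.~Balakrishnan, {\em Linear
Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\end{thebibliography}

\section*{Appendix}

The computations below show that both counterexamples are exact runs of OUT-MPC,
with every off-line minimum attained. The proof of Theorem~\ref{t:main} does not
use them.

\subsection*{Correspondence with the original LMIs}

In \cite[(19)--(23)]{FMOS}, substitute $\bar\rho=\rho$, $\bar Q=\rho P^{-1}$,
$Y_1=K\bar Q_1$, $\bar\lambda=\rho/\lambda$ and $\bar\tau=\tau/\rho$. Schur
complements turn their (20)--(23) into our (\ref{init})--(\ref{amp}). Next consider
\[
\begin{bmatrix}
P-R_x-C^TK^TR_uKC-\lambda C_K^TC_K&0&\Phi_K^T\\
0&\lambda I&B_p^T\\
\Phi_K&B_p&P^{-1}
\end{bmatrix}\ge0.
\]
Eliminating the last block gives (\ref{lyap}). Eliminating the middle block gives,
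up to congruence, their (19) with its three middle blocks eliminated. Their
(30)--(35) describe our second step, subject to Remark~1.

Completing the square in (\ref{lmi}) gives the matrices whose Cholesky factors
appear in the on-line LMIs, such as their (63), (66), (73), (77) and (80). We take
all coefficients from the predictions (\ref{pred}), which are their (37). In
particular, the coefficient of $x_0$ in $x_{k+1}$ is $\Phi_K^{k+1}$, although
their abbreviation $\bar\Phi_k$ is printed with exponent $k$.

\subsection*{Off-line phase of the first counterexample}

The choice $K=-2h$, $P=I$, $\rho=1$, $\lambda=1/100$, $\tau=1/5$ satisfies
(\ref{lyap}) and (\ref{init}) with equality, and it satisfies (\ref{amp}). To see
that it is optimal, consider any feasible point. Evaluating (\ref{lyap}) at
$x=(0,1)$, $p=1$ gives $P_2\ge1$. Evaluating it at $x=(1,0)$, $p=0$, with
$d=1-(1+h+K)^2$, gives
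\[
P_1d\ge h^2+R_uK^2=d+(R_u+1)(K+2h)^2.
\]
Thus $d>0$ and $P_1\ge1$, with equality only if $K=-2h$. By (\ref{init}),
$\rho\ge\frac45P_1+\frac15P_2\ge1$. So $(K,P,\rho)=(-2h,I,1)$ is the unique
optimum of the first step.

Here $KCB_p=0$ and $KC(\Phi_K-I)x=\delta y$, so $T=\diag(1,\sigma/\delta^2)$. The
value $\sigma=\delta^2$ is optimal and gives $T=I$. Then $(P,\rho)=(I,1)$
satisfies (\ref{second}), and the same lower bound makes it optimal in the second
step.

Give all multipliers of a row the common value $\kappa=b/10$, or $\kappa=1/10$ in
the cost rows. The ordering conditions hold. The multiplier terms in (\ref{lmi})
sum to
\[
-\kappa\Big(4z^2+\tfrac{99}{100}\sum_{i<m-1}p_i^2+p_{m-1}^2\Big).
\]
At $(y,c)=0$ we have $f=0$ in the rows $\Gamma,\Psi,\chi$. In the other rows
$\kappa=1/10$ and $f\le5z_m^2=p_{m-1}^2/20$. Hence the multipliers are valid.

Finally, $f$ has no cross terms between $(y,c)$ and $(z,p)$, and $q_i$ does not
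depend on $(y,c)$. For all valid multipliers, $\hat f$ is therefore the value of
$f$ at $z=0$, $p=0$. Its largest eigenvalue does not depend on the multipliers, so
our choice is optimal.

\subsection*{Off-line phase of the second counterexample}

The matrix $\Phi$ has eigenvalues $0,\pm\sqrt3/2$, and $P^\circ=\diag(2,3,1)$
solves $P^\circ-\Phi^TP^\circ\Phi=R_x$. Summing (\ref{lyap}) along trajectories
shows that every feasible $P$ satisfies $P\ge P^\circ$, so $\rho\ge3$ by
(\ref{init}). The choice $K=0$, $P=P^\circ$, $\rho=\tau=3$, $\lambda=1$ attains
this bound in both steps, since $T=0$ for every $\sigma>0$.

Give all multipliers of a row the value $0.9\,b$, or $2.7$ in the cost rows. The
ordering conditions hold. At $(y,c)=0$, (\ref{traj}) and linearity give, for
$k\ge1$,
\[
y_k^2\le\xi^2,\qquad\|z_k\|^2\le\tfrac9{16}\xi^2,\qquad
\|x_k\|_{R_x}^2\le\|x_k\|_P^2\le\tfrac{41}{16}\xi^2,
\]
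while all $u_k$ and $q_k$ vanish. The three coefficients are smaller than the
corresponding values $3.6$, $0.9$ and $2.7$ of $\nu$. So the multipliers are
valid, including those of $\Psi_N$.

Each coordinate of $x_k$ is a multiple of a single coordinate of $x_0$, the
weights are diagonal, and $u_k=c_k$. Again there are no cross terms between
$(y,c)$ and $(z,p)$, so $\hat f$ does not depend on the multipliers and our choice
is optimal.

\end{document}
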